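\documentclass{article}
\usepackage{times,amsmath,amssymb}
\usepackage[numbers]{natbib}
\usepackage{hyperref}
\newcommand{\E}{\mathbf{E}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\I}{\mathcal{I}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\X}{\mathcal{X}}
\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}
\newtheorem{corollary}{Corollary}

\title{Predictive PAC Learning without the Ergodic Theorem}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
  A theorem of Shalizi and Kontorovich says that mixing learnable processes
  does not increase sample complexity, provided that risk is conditioned on the
  invariant $\sigma$-field.  Their proof averages the error probabilities of
  the components.  It takes for granted that the mixture and its components
  have the same conditional risk, which for stationary processes follows from
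  the ergodic theorem.  We give a short, complete proof in which the first
  Borel--Cantelli lemma replaces all of the ergodic theory.  The sample
  complexity function itself yields one formula for the conditional risk under
  every component, and the theorem follows by linearity.  The components need
  not be stationary, ergodic or mutually singular.
\end{abstract}

\section{Introduction}

Probably approximately correct (PAC) learning asks how long a sample must be
before empirical risks are uniformly close to true ones.  For independent and
identically distributed (IID) data the true risk is an ordinary expectation,
and the same target serves for absolutely regular \cite{Yu,MR} and ergodic
\cite{AN} sequences.  For mixtures of such sequences it does not, and one must
condition on something.  \citet{BR} and \citet{Pestov} condition on the
observed past (see \cite{DT} for later work in that direction).  \citet{SK}
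condition on the invariant events, and their main theorem
\cite[Theorem 2]{SK} is that mixtures then have the same sample complexity as
their components.

A proof of that theorem has two tasks.  It must identify the target under the
mixture with the target under the component that produced the data, and it must
average the error probabilities.  The three-line proof in \cite{SK} does the
averaging, and leaves the identification to the surrounding discussion of
ergodic decompositions.  The closest argument we know that does both is
Pestov's \cite[\S III and proof of Theorem 4.2]{Pestov}, which treats
exchangeable sequences using their strong law of large numbers.  For stationary
sequences the same route goes through Birkhoff's theorem.  Our aim is to show
that no such theorem is needed, because the hypothesis of learnability already
supplies all the convergence required.

\paragraph{Main results}
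We prove the theorem of \cite{SK} for an arbitrary class of processes (Theorem
\ref{thm:main}), using only the first Borel--Cantelli lemma and the definition
of conditional expectation.  The simplification lies in the identification
step.  We keep the averaging step of \cite{Pestov,SK}, and do not claim a proof
shorter than the three lines that carry it out.  Two examples show that, in the
stated generality, averaging alone is not a proof, and the pointwise ergodic
theorem cannot complete it.  We then recover the applications to exchangeable
sequences (Corollary \ref{cor:exch}) and to mixtures of absolutely regular
processes (\S\ref{sec:mar}).

\paragraph{Notation}
A process is a probability measure on the path space $\X^\infty$, whose
coordinates are $X_1,X_2,\ldots$, and $X_i^j=(X_i,\ldots,X_j)$.  The left shift
is $\tau$, and $\I$ is the $\sigma$-field of events $C$ with $\tau^{-1}C=C$.
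We fix a class $\F$ of measurable functions $f:\X\to\mathbb{R}$, and put
\[
  A_nf=\frac1n\sum_{t=1}^n f(X_t).
\]
So that risks are defined, we consider only processes, mixtures included, under
which each $f(X_1)$ is integrable.  As in \cite{SK}, suprema over $\F$ are
taken to be measurable; we justify this under the usual separability condition
after the proof.

\section{Mixtures and Conditional Expectations}
\label{sec:mixtures}

Let $\M$ be a class of processes, and let $\pi$ be a probability measure on
$\M$ for which the maps $\mu\mapsto\mu(B)$ are measurable.  The corresponding
mixture is $\rho(B)=\int\mu(B)\,d\pi(\mu)$.  By monotone convergence,
\begin{equation}
  \label{eq:mix}
  \E_\rho[g]=\int\E_\mu[g]\,d\pi(\mu)
\end{equation}
for every measurable $g\geq0$, and hence for every $\rho$-integrable $g$.  This
is the only property of mixtures that we use.

Eq.~\ref{eq:mix} requires the same function $g$ on both sides, whereas a
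conditional expectation depends on the law under which it is computed.  The
classical remedy is to find a version common to all the laws concerned.  For
stationary laws, Birkhoff's theorem makes $\limsup_n A_nf$ a common version of
$\E[f(X_1)\mid\I]$.  Common versions of this kind underlie the treatment of
ergodic decompositions through sufficiency
\cite{Farrell,Varadarajan,Dynkin}.

There is also a more elementary source of common versions.  If approximations
converge fast enough in probability under every law in a family, then they
converge almost surely under each, and their pathwise limit serves for all.
This device is familiar from pathwise stochastic integration
\cite{Bichteler,Karandikar}; \citet{Nutz} discusses what is needed when no
common rate is available.  Both ideas are old.  What we add is the observation
that a sample complexity function is exactly such a common rate, and that the
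resulting limit can be made shift-invariant.

\section{Predictive PAC for Mixtures}

We restate \cite[Definition 1]{SK}.  When $\F$ is uncountable the supremum
depends on the versions of the conditional expectations, so we name them.

\begin{definition}
  \label{def:pred}
  A class of processes $\M$ admits {\em distribution-free predictive PAC
    learning} of $\F$, with sample complexity $s(\epsilon,\delta)<\infty$, if
  for each $\mu\in\M$ there are versions $f_\mu$ of $\E_\mu[f(X_1)\mid\I]$,
  $f\in\F$, such that
  \[
    \Gamma_n^\mu=\sup_{f\in\F}\left|A_nf-f_\mu\right|
  \]
  satisfies $\mu(\Gamma_n^\mu\geq\epsilon)\leq\delta$ for all
  $\epsilon,\delta>0$ and all $n\geq s(\epsilon,\delta)$.
\end{definition}

Two examples, both with $\X=\{0,1\}$ and $\F$ consisting of $f(x)=x$, show what
a proof has to overcome.  Neither is used in the proof itself.

First, a bound at a single sample size $n$ need not pass to mixtures.  Let
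$\mu_0$ be the point mass on the all-zero path, and $\mu_1$ the point mass on
the path with $n$ ones followed by zeros.  Under $\mu_i$ we have
$A_nf=f_{\mu_i}=i$, so $\Gamma_n^{\mu_i}=0$.  But $\tau^n$ sends the second
path to the first, so an invariant event contains both or neither.  Under
$\rho=(\mu_0+\mu_1)/2$, therefore, $f_\rho=1/2$ and $\Gamma_n^\rho=1/2$ almost
surely.  Any proof must thus use the hypothesis at other sample sizes (where
$\mu_1$ violates it), and the averaging step does not.

Second, learnability does not make the averages converge almost surely.  Take
independent bits $\xi_k$, $k\geq1$, with means $1/k$.  Set $X_1=0$, and
$X_t=\xi_k$ for $2^k\leq t<2^{k+1}$.  The target is $0$ and $\E[A_nf]\to0$, so
this process is learnable.  Yet almost surely $\xi_k=1$ infinitely often, which
gives $\limsup_nA_nf\geq1/2$.  Birkhoff's formula for the target is wrong here.

Both difficulties disappear when we take the limit along the sample sizes that
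$s$ provides.

\begin{theorem}[Shalizi and Kontorovich]
  \label{thm:main}
  If $\M$ admits distribution-free predictive PAC learning of $\F$ with sample
  complexity $s$, then so does the class of mixtures of $\M$, with the same
  $s$.
\end{theorem}

\textsc{Proof:} Choose integers $n_k\geq\max\{k,\,s(1/k,2^{-k})\}$.  For
$f\in\F$ define, on every path and with values in $[-\infty,\infty]$,
\[
  f^*=\limsup_{j\to\infty}\ \limsup_{k\to\infty}\ A_{n_k+j}f .
\]
Since $(A_nf)\circ\tau=\frac{n+1}{n}A_{n+1}f-\frac1nf(X_1)$, shifting the path
replaces $j$ by $j+1$ in the inner limit.  So $f^*\circ\tau=f^*$, and $f^*$ is
$\I$-measurable.

For $\mu\in\M$ and $j\geq0$ we have
$\mu(\Gamma^\mu_{n_k+j}\geq1/k)\leq2^{-k}$.  By Borel--Cantelli, $\mu$-almost
surely $\lim_k\Gamma^\mu_{n_k+j}=0$ for every $j$, and then $f^*=f_\mu$ for all
$f\in\F$ at once.  Put $\Gamma_n^*=\sup_{f\in\F}|A_nf-f^*|$.  For all $f\in\F$,
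$C\in\I$ and $n\geq s(\epsilon,\delta)$, it follows that
\begin{equation}
  \label{eq:linear}
  \E_\mu|f^*|\leq\E_\mu|f(X_1)|,\qquad
  \E_\mu[f^*\mathbf{1}_C]=\E_\mu[f(X_1)\mathbf{1}_C],\qquad
  \mu(\Gamma_n^*\geq\epsilon)\leq\delta .
\end{equation}
No integrand here depends on $\mu$, so by Eq.~\ref{eq:mix} all three relations
hold with any mixture $\rho$ in place of $\mu$.  The first two say that $f^*$
is a version of $\E_\rho[f(X_1)\mid\I]$, and the third is the required bound.
$\Box$

\medskip

In words, once the target is written as a function of the path, learnability is
a list of linear constraints on the law, and such constraints survive
mixing.\footnote{For asymptotically mean stationary components one might prefer
  to compute the target under the stationary mean
  $\bar\mu(B)=\lim_n n^{-1}\sum_{t<n}\mu(\tau^{-t}B)$.  The proof covers this
  reading too.  As $\bar\mu=\mu$ on $\I$, the first two relations in
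  Eq.~\ref{eq:linear} then hold under $\bar\mu$, and
  $\bar\rho=\int\bar\mu\,d\pi$ by bounded convergence.}
If the components are ergodic, with constant targets $f_\mu=\E_\mu[f(X_1)]$,
the proof also shows that $f^*$ is the risk under whichever component generated
the path.  This is the interpretation intended in \cite{SK}.

The convention on measurability conceals no difficulty.  For countable $\F$,
$\Gamma_n^*$ is plainly measurable.  In general it suffices that the
finite-sample quantities $D_{m,n}=\sup_{f\in\F}|A_mf-A_nf|$ be measurable, as
they are when every $f\in\F$ is a pointwise limit from a fixed countable
subclass (the assumption of \cite{Pestov}).  Indeed, let $G$ be the measurable
event that, for every $j\geq0$, $D_{n_k+j,\,n_l}\to0$ as $k,l\to\infty$.  Since
$D_{m,n}\leq\Gamma_m^\mu+\Gamma_n^\mu$, this event has probability one under
every $\mu\in\M$, and so under $\rho$.  On $G$ we have $A_{n_k}f\to f^*$
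uniformly in $f$, so there $\Gamma_n^*=\lim_kD_{n,n_k}$.  We may therefore
apply Eq.~\ref{eq:mix} to the measurable event
$G\cap\{\Gamma_n^*\geq\epsilon\}$.

A decomposition theorem is needed only to recognize a given process as a
mixture.  For instance, de Finetti's theorem \cite[ch.~1]{Kallenberg} states
that every exchangeable sequence in a standard Borel space is a mixture of IID
sequences.  With Theorem \ref{thm:main} it gives \cite[Corollary 1]{SK}.

\begin{corollary}
  \label{cor:exch}
  Let $\X$ be standard Borel.  A sample complexity for $\F$ that is valid for
  all IID processes is valid, in the sense of Definition \ref{def:pred}, for
  all exchangeable processes.
\end{corollary}

The corresponding bound in \cite[Theorem 4.2]{Pestov} is
$s(\epsilon/2,\delta\epsilon)$, but it concerns a different target, the risk
conditional on $X_1^n$.

\section{Absolutely Regular Components}
\label{sec:mar}

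A two-sided stationary process $\mu$ is absolutely regular when
\[
  \beta_\mu(k)=\E_\mu\Big[\sup_{B\in\sigma(X_k^\infty)}
  \big|\mu(B\mid X_{-\infty}^0)-\mu(B)\big|\Big]
\]
tends to zero.  Fix a sequence $\tilde\beta(k)\to0$, and let $\M$ consist of
the stationary processes with $\beta_\mu\leq\tilde\beta$.  In \cite{SK} the
mixtures of $\M$ are called $\tilde\beta$-uniform MARs.  By Theorem
\ref{thm:main}, every sample complexity for $\M$, such as those obtained by
blocking \cite{Yu,MR}, holds unchanged for these mixtures.

This application does not depend on the separate characterization proposed in
\cite[Theorem 3]{SK}, according to which a stationary $\rho$ is a uniform MAR
exactly when
\begin{equation}
  \label{eq:criterion}
  \lim_{k\to\infty}\lim_{n\to\infty}\E_\rho\Big[\sup_l
  \sup_{B\in\sigma(X_{k+l}^\infty)}
  \big(\rho(B\mid X_{-n}^l)-\rho(B\mid X_{-n}^0)\big)\Big]=0 .
\end{equation}
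We do not reprove that statement, because as printed it fails in both
directions.

Let $\rho$ be uniform on the two alternating binary sequences.  Then $X_0$
determines the path, so Eq.~\ref{eq:criterion} holds.  However, $\rho$ is the
only stationary law on these two paths, and $\beta_\rho(k)=1/2$ for all $k$.
It is therefore not a mixture of absolutely regular processes.

Conversely, let $\rho$ be the mixture of IID Bernoulli($p$) sequences with $p$
uniform on $[0,1]$, which is a uniform MAR.  Fix a value of $X_{-n}^0$, and let
$m$ be the median of the resulting Beta posterior for $p$.  The tail event
$B=\{\limsup_N N^{-1}\sum_{t=1}^NX_t\leq m\}$ has conditional probability
$1/2$, while $\rho(B\mid X_{-n}^l)\to\mathbf{1}_B$ almost surely as
$l\to\infty$, by martingale convergence.  Using $B$ or its complement, the
double supremum in Eq.~\ref{eq:criterion} is almost surely at least $1/2$, for
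every $n$ and $k$.

\section{Discussion and future work}

Ergodic decompositions explain why the invariant $\sigma$-field is a sensible
thing to condition on, but they play no part in proving that predictive PAC
bounds pass to mixtures.  A common sample complexity determines a common
target, and the rest is linearity.  The proof uses the shift only to check that
$f^*$ is invariant.  It would be interesting to find equally direct formulas
for the target for random fields and exchangeable arrays, where other
transformations take the place of the shift.

\end{document}
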